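# The Exponent Path of Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified multiple kernel learning criterion of Kloft, Rückert and Bartlett yields one classifier for every block-norm exponent $p\in[1,\infty]$, and $p$ is tuned by trying several values. We ask how many essentially different classifiers this family can contain. For $M$ kernels, exponents $1<p\le Q$ and a relative resolution $\gamma$ that is not exponentially small in $M$, the worst-case number has the exact order
$$\ln M\,\Big(\gamma^{-2}+\frac{\gamma^{-Q/2}}{\ln(1/\gamma)}\Big).$$
Thus the single number $p$ can act like $\max(2,Q/2)$ free parameters. If $p$ is unbounded, the family obtained from four kernels and $n$ examples can shatter order $\min(n,\gamma^{-2})$ points with margin $\gamma$, which is the largest possible order. The objective value is much better behaved. A fixed grid of order $\ln M/\sqrt\varepsilon$ exponents contains an $\varepsilon$-optimal solution for every $p$, and this order is optimal.

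## 1 Introduction

Multiple kernel learning (MKL) replaces the choice of a kernel by the choice of a regularizer. Kloft, Rückert and Bartlett [10] place the common regularizers on one scale, indexed by a block-norm exponent $p\in[1,\infty]$. Only the range $p\le2$ corresponds to classical kernel mixtures. They try $p=1,4/3,2,4,\infty$, and in their genomic experiment $64/63$ and $64$ stand in for the endpoints. Performance there rises, falls and rises again with $p$. This raises the question of how much can happen between the values tried.

Earlier work on parameterized families of solutions follows three lines.

- **(I) Regularization paths.** When the regularization constant varies, the path can have exponentially many pieces [6, 12]. Still, order $1/\sqrt\varepsilon$ solutions approximate it in objective value [7, 12, 13]. The norm stays fixed along these paths.
- **(II) Portfolios.** For norm minimization over a subset of $\mathbb R^M$, some $O(\ln M/\varepsilon)$ points contain a $(1+\varepsilon)$-approximation for every $\ell_p$-norm [8, 9]. This concerns objective values rather than the minimizers.
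- **(III) Data-driven tuning.** Pseudo-dimension bounds are known for tuning the elastic net [2] and more general semi-algebraic problems [11, 14] across instances. The block norm is not semi-algebraic in $p$.

None of these determines the size of the curve traced by the MKL classifier as $p$ varies. We call this curve the *exponent path*.

In this paper we determine its worst-case covering number up to constants that depend only on the range of $p$. The dependence on $M$ is always logarithmic. The power of $1/\gamma$ is $1$ inside the kernel mixture range, $2$ at its sparse end, and $p/2$ beyond it. We also determine how many validation points the path can shatter. Along the way, we improve the portfolio bound in (II), the best we are aware of, to the optimal order $\ln M/\sqrt\varepsilon$. The upper bounds hold for all nonnegative convex losses, and the lower bounds use the hinge loss.

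## 2 The Exponent Path

In this section we fix notation and derive two estimates. The first bounds the cost of using a wrong exponent, and the second converts this cost into a distance.

### 2.1 Block-Norm MKL

We are given examples $(x_1,y_1),\dots,(x_n,y_n)$ and feature maps $\Phi_m$ into Hilbert spaces $\mathcal H_m$, for $m=1,\dots,M$. Let $\Phi=(\Phi_1,\dots,\Phi_M)$, and let $\mathcal H$ be the product space. For $w\in\mathcal H$ we write
$$\|w\|_p=\Big(\sum_m\|w_m\|^p\Big)^{1/p}$$
for the block norm, and $p^*$ for the conjugate exponent. Throughout, $M\ge4$ and $\Lambda=\ln M$. The criterion of [10] is the following.

**Primal MKL Problem**
$$\min_w\ J_p(w):=L(w)+\tfrac12\|w\|_p^2,\qquad L(w)=C\sum_{i=1}^n\ell\big(\langle w,\Phi(x_i)\rangle,y_i\big)+\tfrac\mu2\|w\|_2^2.\tag{P}$$

Here $C>0$, $\mu\ge0$, and the loss $\ell\ge0$ is convex in its first argument. An *instance* is a choice of the sample, the feature maps, $\ell$, $C$ and $\mu$.

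The minimization can be restricted to the finite-dimensional space in which each $w_m$ is spanned by the $\Phi_m(x_i)$. Let $w_p$ be a minimizer in that space. It is unique for $1<p<\infty$. Put
$$f_p(x)=\langle w_p,\Phi(x)\rangle,\qquad R_p=\sqrt{2J_p(w_p)}.$$
Then $\|w_p\|_p\le R_p$, with equality when $L(w_p)=0$. We assume $L(0)>0$, since otherwise $w_p=0$ for all $p$. In particular $R_p>0$. A vector $w$ is *$\varepsilon$-optimal for $p$* if $J_p(w)\le(1+\varepsilon)J_p(w_p)$.

### 2.2 Changing the Exponent in Dual Space

The derivatives of a block norm with respect to $1/p$ are an entropy and a variance.

**Lemma 1.** *For $w\ne0$ let $g_w(t)=\ln\|w\|_{1/t}$, which is continuous on $[0,1]$. For $t>0$ let $\pi$ be the probability vector with $\pi_m\propto\|w_m\|^{1/t}$, and let $H(\pi)$ be its entropy. Then*
$$g_w'(t)=H(\pi)\in[0,\Lambda],\qquad 0\le g_w''(t)\le2\Lambda^2/t.$$

**Proof.** Differentiating $g_w(t)=t\ln\sum_m\|w_m\|^{1/t}$ gives $g_w'=H(\pi)$ and $g_w''=t^{-1}\operatorname{Var}_\pi(\ln\pi_m)$. The function $x\mapsto\ln^2(x+e)$ is concave on $[0,\infty)$, and $\mathbf E_\pi[1/\pi_m]\le M$. Hence the variance is at most $\ln^2(M+e)\le2\Lambda^2$. ∎

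In the dual problem derived in [10], the loss and the regularizer appear in separate terms. The dual solution for one exponent is therefore a certificate for every other exponent, and the loss cancels from the duality gap. Certificates are reused in this way along ordinary regularization paths in [12, 13]. Let
$$\operatorname{kl}(t\|u)=t\ln\frac tu+(1-t)\ln\frac{1-t}{1-u},\qquad\text{so that}\qquad 2(t-u)^2\le\operatorname{kl}(t\|u)\le\frac{(t-u)^2}{u(1-u)}.\tag{1}$$

**Lemma 2.** *Let $1<q<\infty$ and $1\le p\le\infty$. If $\varepsilon:=8\Lambda^2\operatorname{kl}(1/p\,\|\,1/q)\le1/8$, then $w_q$ is $\varepsilon$-optimal for $p$.*

**Proof.** Put $t=1/p$, $u=1/q$ and $w=w_q$. Let $v$ be the gradient of $\frac12\|\cdot\|_q^2$ at $w$. Optimality of $w$ gives $L(w')\ge L(w)-\langle v,w'-w\rangle$ for all $w'$. If $w=0$, then $w$ minimizes $L$ and is optimal for every $p$.

Otherwise $\|v\|_{q^*}=\|w\|_q$ and $\langle v,w\rangle=\|w\|_q^2$. The Fenchel–Young inequality gives
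$$J_p(w)-J_p(w_p)\le\tfrac12\|w\|_p^2+\tfrac12\|v\|_{p^*}^2-\|w\|_q^2=\|w\|_q^2\big(e^{A+B}\cosh(A-B)-1\big),$$
where $A=g_w(t)-g_w(u)$ and $B=g_v(1-t)-g_v(1-u)$.

Since $\|v_m\|^{q^*}\propto\|w_m\|^q$, the derivatives $g_w'(u)$ and $g_v'(1-u)$ equal the same entropy $H$. By Lemma 1, the function $2\Lambda^2s\ln s-g(s)$ is convex for both $g=g_w$ and $g=g_v$. Its tangent inequalities read
$$A\le(t-u)H+2\Lambda^2\Big(t\ln\frac tu-t+u\Big),$$
$$B\le(u-t)H+2\Lambda^2\Big((1-t)\ln\frac{1-t}{1-u}+t-u\Big).$$
The first-order terms cancel in the sum. With $x=\Lambda^2\operatorname{kl}(t\|u)\le1/64$, we get $A+B\le2x$.

Also $|A-B|\le2\Lambda|t-u|$, so (1) gives $\cosh(A-B)\le e^{(A-B)^2/2}\le e^x$. The gap is therefore at most
$$(e^{3x}-1)\|w\|_q^2\le3.2\,x\|w\|_q^2.$$
Finally, $J_p\ge e^{-2\Lambda|t-u|}J_q\ge0.8J_q$ pointwise. Hence $J_p(w_p)\ge0.4\|w\|_q^2$, and the relative gap is at most $8x$. ∎

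For finite $p$, the upper bound in (1) gives
$$8\Lambda^2\operatorname{kl}(1/p\,\|\,1/q)\le\frac{8\Lambda^2(p-q)^2}{p^2(q-1)}.\tag{2}$$

### 2.3 Obtaining Distances from Objective Values

We use two classical inequalities in $L_p$. For vectors $w,w'$ put $S=\frac12(\|w\|_p^2+\|w'\|_p^2)$. Then
$$\Big\|\frac{w+w'}2\Big\|_p^2+(p-1)\Big\|\frac{w-w'}2\Big\|_p^2\le S\qquad(1<p\le2),\tag{3}$$
$$\Big\|\frac{w+w'}2\Big\|_p^p+\Big\|\frac{w-w'}2\Big\|_p^p\le\Big(\frac{\|w\|_p^{p^*}+\|w'\|_p^{p^*}}2\Big)^{p-1}\le S^{p/2}\qquad(2\le p<\infty).\tag{4}$$
See [1] for (3) and [5] for (4). Both hold for block norms, because each Euclidean block embeds isometrically in $L_p$ by means of Gaussian variables.

**Lemma 3.** *If $w$ is $\varepsilon$-optimal for $p$ and $\varepsilon\le1$, then*
$$\frac{\|w-w_p\|_p}{R_p}\le\begin{cases}\sqrt{2\varepsilon/(p-1)},&1<p\le2,\\ 3\,\varepsilon^{1/p},&2\le p<\infty.\end{cases}$$

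**Proof.** Take $w'=w_p$, and put $\bar w=(w+w_p)/2$ and $\Gamma=S-\|\bar w\|_p^2$. Convexity of $L$ gives
$$J_p(w_p)\le J_p(\bar w)\le\tfrac12\big(J_p(w)+J_p(w_p)\big)-\tfrac12\Gamma,$$
so $\Gamma\le\varepsilon R_p^2/2$. The first case now follows from (3). In the second case, (4) and $S\le2R_p^2$ give
$$\Big\|\frac{w-w_p}2\Big\|_p^p\le S^{p/2}-(S-\Gamma)^{p/2}\le\frac p2S^{p/2-1}\Gamma\le\frac{p\varepsilon}8(2R_p^2)^{p/2}.$$
It remains to note that $2\sqrt2\,(p/8)^{1/p}\le3$. ∎

## 3 Tuning Strategies

In this section we describe two ways of choosing the exponents at which (P) is solved. The first is independent of the data and places Chebyshev nodes in the variable $1/p$.

**Theorem 1.** *Let $0<\varepsilon\le1/100$ and $N=\lceil9\Lambda/\sqrt\varepsilon\,\rceil$. Define $q_1,\dots,q_N$ by*
$$\frac1{q_j}=\sin^2\frac{(2j-1)\pi}{4N}.$$
*For every instance and every $p\in[1,\infty]$, one of the $w_{q_j}$ is $\varepsilon$-optimal for $p$.*

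*Conversely, there is a hinge loss instance in which any set that contains an $\varepsilon$-optimal vector for every $p$ has at least $\Lambda/(288\sqrt\varepsilon)$ elements.*

**Proof.** Write $1/p=\sin^2a$ with $a\in[0,\pi/2]$, and let $b$ be the nearest of the angles $(2j-1)\pi/(4N)$. Then $|a-b|\le\pi/(4N)\le\min(b,\pi/2-b)$. This implies $|\sin(a-b)|\le\sin2b$, and hence $0\le\sin(a+b)\le2\sin2b$. By (1),
$$\operatorname{kl}(\sin^2a\,\|\sin^2b)\le\frac{4\sin^2(a-b)\sin^2(a+b)}{\sin^22b}\le\frac{\pi^2}{N^2}.$$
Since $8\pi^2<81$, Lemma 2 proves the first claim. The converse is proved in Section 4.2. ∎

Near $p=1$ the estimate of Lemma 3 degenerates, and we need exponents that adapt to the instance. Substitute $p=s^{-2}$ with $s\in[0,1]$, and write
$$w(s)=w_{1/s^2},\qquad\psi_w(s)=\ln J_{1/s^2}(w),\qquad G(s,s')=\psi_{w(s')}(s)-\psi_{w(s)}(s)\ge0.$$
Thus $G(s,s')$ is the logarithmic cost of using $w(s')$ in place of $w(s)$.

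**Lemma 4.** *There is a nondecreasing function $\kappa$ on $[0,1]$ such that*
$$G(s,s')\le(s'-s)\big(\kappa(s')-\kappa(s)\big)\quad\text{for all }s,s'.$$
*On any interval of length $l$, it increases by at most $24\Lambda^2l+4\Lambda$. For every integer $k\ge1$, such an interval can be split into at most $2k$ intervals, within each of which*
$$G\le\frac{l\,(24\Lambda^2l+4\Lambda)}{k^2}.\tag{5}$$

**Proof.** For $w\neq0$ let $\varphi(t)=\ln\big(L(w)+\frac12e^{2g_w(t)}\big)$, and let $\lambda\in[0,1]$ be the share of the second summand in this sum. Lemma 1 gives
$$\varphi'=2\lambda g_w'\in[0,2\Lambda],\qquad 0\le\varphi''=2\lambda g_w''+4\lambda(1-\lambda)(g_w')^2\le5\Lambda^2/t.$$
Since $\psi_w(s)=\varphi(s^2)$, we obtain $0\le\psi_w'\le4\Lambda$ and $0\le\psi_w''\le24\Lambda^2$. For $w=0$ these bounds are trivial.

Define $\kappa(s)=24\Lambda^2s-\psi'_{w(s)}(s)$. Two Taylor expansions give
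$$G(s,s')+G(s',s)=\big[\psi_{w(s)}(s')-\psi_{w(s)}(s)\big]+\big[\psi_{w(s')}(s)-\psi_{w(s')}(s')\big]\le(s'-s)\big(\kappa(s')-\kappa(s)\big).$$
Both terms on the left are nonnegative. This proves the stated inequality and shows that $\kappa$ is nondecreasing. The bound on its increase follows from its definition.

For (5), cut the interval into $k$ equal parts. Separately, cut it into the preimages of $k$ equal parts of the range of $\kappa$. The common refinement has at most $2k$ intervals. ∎

This proof does not use convexity of $L$. It applies equally when the norm is minimized over an arbitrary nonempty closed subset of $\mathbb R^M\setminus\{0\}$. Taking $l=1$ in (5) therefore gives portfolios of size $O(\ln M/\sqrt\varepsilon)$ in the general setting of [8, 9]. Theorem 1 shows that this order is optimal.

## 4 Theoretical Results

We now turn from objective values to the classifiers themselves. Let $I$ be an interval of exponents. A set $\mathcal S\subset\mathcal H$ is a *$\gamma$-cover* of the path over $I$ if, for every $p\in I$, some $\bar w\in\mathcal S$ satisfies
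$$\|w_p-\bar w\|_p\le\gamma R_p.$$
Let $\mathcal N_M(I,\gamma)$ be the supremum, over all instances with $M$ kernels, of the smallest size of such a cover.

**Theorem 2.** *Let $1\le p_0<Q<\infty$ and $0<\gamma\le1/40$. Put $\nu=2$ if $p_0=1$, and $\nu=1$ otherwise. If $p_0=1$ and $Q\le4$, assume for the lower bound that $\gamma\ge e^{-M/100}$. Then, with constants depending only on $p_0$ and $Q$,*
$$\mathcal N_M\big((p_0,Q],\gamma\big)\asymp\ln M\,\Big(\gamma^{-\nu}+\frac{\gamma^{-Q/2}}{\ln(1/\gamma)}\Big).$$
*Moreover, $\mathcal N_M((p_0,\infty),\gamma)=\infty$.*

The next result concerns the capacity of the path on a validation set. For $\gamma\ge0$, the path over $I$ *$\gamma$-shatters* points $x_1',\dots,x_D'$ if, for every $\sigma\in\{\pm1\}^D$, some $p\in I$ satisfies
$$\sigma_kf_p(x_k')>\gamma R_p\|\Phi(x_k')\|_{p^*}\qquad(k=1,\dots,D).$$
The training sample is fixed here, and only $p$ varies. Let $D_{M,n}(I,\gamma)$ be the largest such $D$ over all instances with $M$ kernels and at most $n$ training examples.

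**Theorem 3.**

*(i) For every interval $I\subset(1,\infty)$ of positive length,*
$$\lfloor(n-3)/2\rfloor\le D_{M,n}(I,0)\le8(n+M).$$

*(ii) Fix $M$ and $1\le p_0<Q<\infty$ with $Q\ge2$, and suppose that $p_0>1$ or $Q\ge4$. As $\gamma\to0$,*
$$\sup_nD_{M,n}\big((p_0,Q],\gamma\big)=\Big(\frac Q2+o(1)\Big)\log_2\frac1\gamma.$$
*The lower bound needs only $n=(Q+o(1))\log_2(1/\gamma)$ examples.*

*(iii) There is an absolute constant $\gamma_0>0$ such that, for all $p_0\ge1$, $n\ge5$ and $0<\gamma\le\gamma_0$, with absolute constants,*
$$D_{4,n}\big((p_0,\infty),\gamma\big)\asymp\min(n,\gamma^{-2}).$$

All lower bounds in both theorems hold for the hinge loss with $\mu=0$.

We compare these statements with what earlier results give. Combining the portfolio bound of [8, 9] with Lemma 3 yields $O(\gamma^{-Q}\ln M)$ on $[2,Q]$, which has twice the correct exponent. It yields no finite bound as $p\to1$. The exponent $2/p$ is familiar from Hölder estimates for the metric projection in $L_p$ [4], where the norm is fixed and the projected point moves.

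Theorem 3(i) implies that the label of a single point can change $2^{\Omega(n)}$ times on an arbitrarily short interval of exponents. It is a counterpart for $p$ of the exponential path bounds in [6, 12]. Parts (ii) and (iii) determine how much of this survives when a margin is required. On $(1,2]$, at most $2\log_2(1/\gamma)+\log_2\ln M+O(1)$ points can be shattered, as the proof below shows. On $[64/63,64]$, the range used in [10], the leading coefficient is $32$.

The elastic net term removes this growth. If $\mu>0$, strong convexity shows that an $\varepsilon$-optimal $w$ satisfies $\|w-w_p\|_2\le\sqrt{\varepsilon/\mu}\,R_p$. By Theorem 1, the whole path over $[2,\infty]$ then has a $\gamma$-cover of size $O\big((1+\gamma^{-1}\mu^{-1/2})\ln M\big)$.

### 4.1 Covering the Path

**Proof of Theorem 2, upper bound.** We treat three ranges of $p$.

*The range $[p_0,2]$ with $p_0>1$.* Take a grid in this range with spacing at most $(p_0-1)\gamma/(4\Lambda)$. By Lemma 2 and (2), the solution at the nearest grid point is $\varepsilon$-optimal with $\varepsilon=(p_0-1)\gamma^2/2$. By Lemma 3, these solutions form a $\gamma$-cover of size $O_{p_0}(\Lambda/\gamma)$.

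*The range $[2,Q]$.* Put $l=1/\ln(3/\gamma)$. For the integers $j\ge0$ with $Q-jl\ge2$, let
$$I_j=[Q-(j+1)l,\ Q-jl]\cap[2,Q],\qquad\varepsilon_j=(\gamma/3)^{Q-jl}=e^j(\gamma/3)^Q.$$
By Lemma 3, it suffices to find an $\varepsilon_j$-optimal vector for each $p\in I_j$. For $p,q\ge2$, the right side of (2) is at most $2\Lambda^2(p-q)^2$. Hence $1+l\Lambda/\sqrt{\varepsilon_j}$ grid points suffice for $I_j$.

We have $l/\sqrt{\varepsilon_j}\ge(3/\gamma)/\ln(3/\gamma)\ge1$. The total number of points is therefore at most
$$2l\Lambda(3/\gamma)^{Q/2}\sum_{j\ge0}e^{-j/2}\le\frac{6\Lambda(3/\gamma)^{Q/2}}{\ln(1/\gamma)}.$$

*The range $(1,2]$.* Here $s=p^{-1/2}\in[2^{-1/2},1)$ and $p-1\ge2(1-s)$. We have $e^G\le1+2G$ for $0\le G\le1$. By Lemma 3, $w(s')$ therefore covers $w(s)$ whenever
$$G(s,s')\le(1-s)\gamma^2/2.\tag{6}$$

On the part where $1-s\le1/\Lambda$, the function $\kappa$ of Lemma 4 increases by at most $28\Lambda$. Split this part into at most $\lceil56\Lambda/\gamma^2\rceil$ intervals on which $\kappa$ varies by at most $\gamma^2/2$. If $s\le s'$ lie in the same interval, then $s'-s\le1-s$, so (6) holds.

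Each such interval is thus covered by the solution at its right endpoint. If that endpoint does not belong to the interval, take instead a limit point of $w(s')$ as $s'$ increases to it. A limit point exists because the path is bounded and lies in a finite-dimensional space.

The remaining exponents lie in the intervals $l\le1-s\le2l$ with $l=2^j/\Lambda\le1/2$ and $j\ge0$. On each of them apply (5) with $k=\lceil8\Lambda\sqrt l/\gamma\rceil$. This gives $G\le28(l\Lambda/k)^2\le l\gamma^2/2$, and hence (6). Summing the geometric series over $j$ gives $O(\Lambda/\gamma)$ further vectors.

The path over $(1,2]$ therefore has a cover of size $O(\Lambda/\gamma^2)$. ∎

### 4.2 Instances with Many Distinct Classifiers

The following lemma prescribes points of the path. It is a form of the revealed preference argument for homothetic utilities [15].

**Lemma 5.** *Let $p_1,\dots,p_N\in(1,\infty)$, and let $w^1,\dots,w^N\in\mathcal H$ be nonzero. Define*
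$$v^i_m=\frac{\|w^i_m\|^{p_i-2}\,w^i_m}{\|w^i\|_{p_i}^{p_i}},$$
*with $v_m^i=0$ if $w_m^i=0$. Suppose that $\langle v^i,w^j\rangle\ge1$ for all $i\neq j$. Then there is a hinge loss instance with $\mu=0$ in which $w_{p_i}=w^i$ and $R_{p_i}=\|w^i\|_{p_i}$ for all $i$.*

**Proof.** Take examples with $y_i\Phi(x_i)=v^i$, and take $C\ge\max_i\|w^i\|_{p_i}^2$. Since $\langle v^i,w^i\rangle=1$, every $w^i$ has zero loss.

Fix $i$ and put $R=\|w^i\|_{p_i}$, so that $\|v^i\|_{p_i^*}=1/R$. For every $w$,
$$J_{p_i}(w)\ge R^2\big(1-\langle v^i,w\rangle\big)+\tfrac12\|w\|_{p_i}^2\ge R^2-R\|w\|_{p_i}+\tfrac12\|w\|_{p_i}^2\ge\tfrac12R^2=J_{p_i}(w^i).\qquad∎$$

Multiplying the training feature vectors by $c>0$ and $C$ by $c^{-2}$ multiplies both $w_p$ and $R_p$ by $1/c$. In all our lower bounds one may therefore either require $\|\Phi_m(x)\|\le1$ or prescribe $C$.

**Proof of Theorem 2, lower bound.** We give one instance for each term. The first two share a construction.

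Put $K=M-2$ and $\beta=\frac12\ln K$, so that $\beta\ge\Lambda/4$. We use $K+1$ one-dimensional blocks and one block $\mathbb R^N$ with orthonormal basis $e_1,\dots,e_N$. For $t_i=1/p_i$ and $0\le r\le1$, let
$$w^i=\big(e^{\beta t_i},\ \underbrace{e^{-\beta t_i},\dots,e^{-\beta t_i}}_{K},\ re^{\beta t_i}e_i\big).$$
Direct calculation gives $\|w^i\|_{p_i}=e^{\beta t_i}(2+r^{p_i})^{t_i}$ and
$$\langle v^i,w^j\rangle=\frac{2\cosh\big(\beta(t_i-t_j)\big)}{2+r^{p_i}}\qquad(i\ne j).$$
Lemma 5 therefore applies as soon as
$$\beta^2(t_i-t_j)^2\ge r^{p_i}\qquad(i\ne j).\tag{7}$$

*(a) The term $\Lambda/\gamma$.* This part holds for all $\gamma\le1/5$. Take $r=0$, and place the $t_i$ in $[1/Q,1/p_0)$ with spacing $6\gamma/\beta$.

A vector that covers $w^i$ has its first coordinate between $(1-2\gamma)e^{\beta t_i}$ and $(1+2\gamma)e^{\beta t_i}$. These ranges are disjoint, because $(1+2\gamma)/(1-2\gamma)\le e^{5\gamma}$. Every cover therefore has at least
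$$\Big(\frac1{p_0}-\frac1Q\Big)\frac{\Lambda}{24\gamma}$$
elements.

This also proves the converse in Theorem 1. By Lemma 3, a set that contains an $\varepsilon$-optimal vector for each $p\in(3/2,2]$ is a $2\sqrt\varepsilon$-cover of the path over that interval.

*(b) The term $\Lambda\gamma^{-Q/2}/\ln(1/\gamma)$.* For $Q\le2$ this follows from (a), so let $Q>2$. Take $r=4\gamma$ and
$$l=\min\Big\{\frac1{\ln(1/\gamma)},\ \frac{Q-\max(p_0,2)}2\Big\}.$$
For $p\in[Q-l,Q]$ we have $r^p\le e\,r^Q$. Place the $t_i$ in $[1/Q,1/(Q-l)]$ with spacing $\sqrt e\,r^{Q/2}/\beta$. Then (7) holds, and the number of points is
$$N\ge\frac{l\Lambda}{7Q^2}(4\gamma)^{-Q/2}.\tag{8}$$

Since $p_i\ge2$, we have $\gamma R_{p_i}\le\sqrt3\,\gamma e^{\beta t_i}<\frac12re^{\beta t_i}$. The last block of a vector that covers $w^i$ thus makes an angle of less than $30^\circ$ with $e_i$. No vector covers two of the $w^i$, so every cover has at least $N$ elements.

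The right side of (8) tends to infinity with $Q$. This proves the last assertion of the theorem.

*(c) The term $\Lambda/\gamma^2$ when $p_0=1$.* For $Q>4$ this follows from (b), so we may assume $\gamma\ge e^{-M/100}$. Now let $K$ be the largest even integer below $M$. We use $K+1$ one-dimensional blocks and leave any remaining block zero.

The Gilbert–Varshamov argument gives at least $e^{K/16}\ge e^{M/32}$ vectors in $\{\pm1\}^{K/2}$ with pairwise Hamming distance at least $K/8$. Append to each vector its negative. This yields vectors $\sigma^i\in\{\pm1\}^K$ with coordinate sum zero and
$$\tau_{ij}:=\langle\sigma^i,\sigma^j\rangle/K\le\tfrac12\qquad(i\ne j).$$

Put $r=20\gamma\le1/2$. Choose $a_1<\dots<a_N$ in $[2/3,3/4]$ with spacing $r^2/\Lambda$, where
$$N=\Big\lceil\min\Big\{\frac\Lambda{12r^2},\,e^{M/32}\Big\}\Big\rceil.$$
The assumption on $\gamma$ ensures that $N\ge c\Lambda/\gamma^2$ for an absolute $c>0$. Define the probability vectors
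$$\pi^i=\Big(a_i,\ \frac{1-a_i}K(\mathbf 1+r\sigma^i)\Big).$$
Pairing $\pi^i-\pi^j$ with $\big(0,(\sigma^i-\sigma^j)/2\big)$ shows that
$$\|\pi^i-\pi^j\|_1\ge\frac{r(1-\tau_{ij})}2(2-a_i-a_j)\ge\frac r8=\frac52\gamma\qquad(i\ne j).\tag{9}$$

Let $b_{ij}=\langle\ln\pi^i,\pi^j-\pi^i\rangle$. Using $\ln(1\pm r)=\frac12\ln(1-r^2)\pm\operatorname{artanh}r$, we find
$$b_{ij}=(a_j-a_i)\ln\frac{a_iK}{(1-a_i)\sqrt{1-r^2}}-r\operatorname{artanh}(r)\big[(1-a_i)-(1-a_j)\tau_{ij}\big].$$
The logarithm is at least $\ln(2K)\ge\Lambda$. The bracket is at most $2/3$, and $\operatorname{artanh}r\le1.1r$. Hence $b_{ij}\ge r^2/4$ whenever $j>i$.

For a small $\delta>0$, let $\delta_i$ be the $i$-th power of $\delta$, and set
$$p_i=1+\delta_i,\qquad w^i=\exp(r^2\delta_i/8)\,\pi^i.$$
As $\delta\to0$,
$$\ln\langle v^i,w^j\rangle=\delta_i\big(b_{ij}+o(1)\big)+\frac{r^2}8(\delta_j-\delta_i).$$
For $j>i$ this is at least $\delta_i(r^2/8+o(1))$. For $j<i$ it equals $\delta_j(r^2/8+o(1))$. So Lemma 5 applies for all small $\delta$, and all $p_i$ then lie in $(1,Q]$.

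If one vector covered both $w^i$ and $w^j$, we would have
$$\|w^i-w^j\|_1\le M^\delta\gamma\,(R_{p_i}+R_{p_j}).$$
As $\delta\to0$, the left side tends to $\|\pi^i-\pi^j\|_1$ and the right side to $2\gamma$. For small $\delta$ this contradicts (9). Every cover therefore has at least $N$ elements. ∎

### 4.3 Shattering with Few Training Examples

Lemma 5 spends one training example on each prescribed classifier. To obtain exponentially many classifiers from a small sample, we adapt the folding construction of Ben-Tal and Nemirovski [3], with hyperbolic rotations in place of Euclidean ones. The auxiliary variables of that construction become the predictions on the validation points.

**Lemma 6.** *Let $1<q<q'<\infty$, and let $d\ge1$ and $h\ge2$ be integers. Put*
$$\beta=\frac{\ln2}2,\qquad\Omega=\frac\beta2\Big(\frac1q-\frac1{q'}\Big),\qquad\rho=\frac{\Omega^2}{4^{d+3}d},\qquad\gamma=\frac{\rho^{1/q}}{2^{h+5}\sqrt d}.$$
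*There is a hinge loss instance with $\mu=0$, four kernels and $2d+3$ examples whose path over $[q,q']$ $\gamma$-shatters $d-\lfloor d/h\rfloor$ points.*

**Proof.** We first minimize the norm over a polyhedron, and then turn its constraints into examples.

*Step 1: the polyhedron.* Write $w=(a,b_1,b_2,z)$, with three scalar blocks and $z\in\mathbb R^d$. Put
$$b=\frac{b_1+b_2}2,\qquad t_0=\frac12\Big(\frac1q+\frac1{q'}\Big),\qquad r=\frac{\rho^{1/q}}{2\sqrt d},\qquad\Omega_k=2^{-k}\Omega.$$
Define linear functionals of $w$ by
$$\xi_0+\eta_0=ae^{-\beta t_0},\qquad\xi_0-\eta_0=be^{\beta t_0},\qquad\eta_k=\frac{\Omega_kz_k}r\ \ (1\le k\le d),\qquad\eta_{d+1}=0.$$
For $k=1,\dots,d+1$, define $\xi_k$ and $\zeta_k$ successively by
$$\xi_{k-1}=\xi_k\cosh\Omega_k+\eta_k\sinh\Omega_k,\qquad\zeta_k=\xi_k\sinh\Omega_k+\eta_k\cosh\Omega_k.$$
The polyhedron is given by the $2d+3$ inequalities
$$\xi_{d+1}\ge1,\qquad\zeta_k\pm\eta_{k-1}\ge0\quad(1\le k\le d+1).\tag{10}$$

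The pair $(\xi_{k-1},\zeta_k)$ is the hyperbolic rotation of $(\xi_k,\eta_k)$ by the angle $\Omega_k$. By backward induction, every feasible point satisfies
$$(\xi_k,\eta_k)=\lambda_k(\cosh\omega_k,\sinh\omega_k)$$
for some real $\omega_k$ and some $\lambda_k\ge1$. The constraints give
$$\omega_k+\Omega_k=|\omega_{k-1}|+\Delta_k\quad\text{with }\Delta_k\ge0.\tag{11}$$
Comparing first coordinates gives $\lambda_{k-1}\cosh\omega_{k-1}=\lambda_k\cosh(|\omega_{k-1}|+\Delta_k)$. Hence $\lambda_{k-1}\ge\lambda_k\cosh\Delta_k$.

*Step 2: an exponent for each sign pattern.* The validation points have feature vectors $(0,0,0,e_k)$, where $1\le k\le d$ is not a multiple of $h$. Let signs $\sigma_k$ be prescribed at these indices. Put $\sigma_k=-1$ at the positive multiples of $h$, and $\sigma_0=1$. Define
$$\omega^*_{d+1}=0,\qquad\omega^*_{k-1}=\sigma_{k-1}(\omega_k^*+\Omega_k).$$
Backward induction gives
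$$\Omega_{d+1}\le\sigma_k\omega_k^*\le\Omega_k-\Omega_{d+1}\qquad(0\le k\le d).\tag{12}$$

The fixed signs give a second lower bound. The numbers $u_k=\omega_k^*/\Omega_k$ satisfy $|u_{k-1}|=(1+u_k)/2$. Hence $1-|u_{k-1}|$ is always at least $(1-|u_k|)/2$, and it is at least $1/2$ when $u_k\le0$. The latter holds at $k=d+1$ and at every positive multiple of $h$. Thus $1-|u_k|\ge2^{-h}$ for all $k$, and consequently
$$|u_k|\ge2^{-h-1}\qquad(0\le k\le d).\tag{13}$$

Choose $p=1/t$ with $t=t_0+\omega_0^*/\beta$. By (12), $p\in[q,q']$.

*Step 3: the minimizer has the prescribed signs.* Put $A=2^te^{\beta t}\in[1,2^{3/2}]$. Consider the point with
$$a=e^{\beta t},\qquad b_1=b_2=e^{-\beta t},\qquad z_k=r\sinh(\omega_k^*)/\Omega_k.$$
It is feasible, with $\lambda_k=1$ and $\omega_k=\omega_k^*$ for all $k$. It satisfies $|a|^p+2|b|^p=A^p$ and $\|z\|^p\le(2r\sqrt d)^p\le\rho$. Its norm is therefore at most $A(1+\rho)\le3$.

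For an arbitrary feasible point put $\Delta_0=\omega_0-\omega_0^*$. Then $a=\lambda_0e^{\beta t+\Delta_0}$ and $2^tb=\lambda_0e^{\beta t-\Delta_0}$. It follows that
$$\|w\|_p\ge(a^p+2b^p)^{1/p}=A\lambda_0(\cosh p\Delta_0)^{1/p}\ge A\prod_{k=0}^{d+1}\cosh\Delta_k\ge A\Big(1+\frac12\sum_k\Delta_k^2\Big).$$

Let $\hat w$ be the point of smallest $p$-norm in (10). Comparing the two bounds shows that it satisfies $\sum_k\Delta_k^2\le2\rho$. For $k\le d$, equations (11) and (12) then give
$$|\omega_k-\omega_k^*|\le\sum_{j=0}^d|\Delta_j|\le2\sqrt{\rho d}=\tfrac12\Omega_{d+1}\le\tfrac12|\omega_k^*|.$$
Since $z_k=r\lambda_k\sinh(\omega_k)/\Omega_k$, we conclude from (13) that $\hat w$ satisfies
$$\sigma_kz_k\ge r\,2^{-h-2}=4\gamma>\gamma\|\hat w\|_p.$$

*Step 4: the training sample.* Denote the $2d+2$ functionals $\zeta_k\pm\eta_{k-1}$ by $\chi_j$, and identify functionals with vectors. By the KKT conditions, the gradient of $\frac12\|\cdot\|_p^2$ at $\hat w$ equals $\alpha_0\xi_{d+1}+\sum_j\alpha_j\chi_j$, with nonnegative multipliers supported on active constraints. Pairing with $\hat w$ gives $\xi_{d+1}(\hat w)=1$ and $\alpha_0=\|\hat w\|_p^2\in(0,9]$.

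Take $C=9$, and take as signed feature vectors $y_i\Phi(x_i)$ the vectors $\xi_{d+1}$ and $\xi_{d+1}+B\chi_j$. Then $\hat w$ has zero hinge loss. The same gradient is the combination of these vectors with coefficients $\alpha_0-\sum_j\alpha_j/B$ and $\alpha_j/B$.

There are finitely many sign patterns, so one large $B$ puts all these coefficients in $[0,C]$. They are supported on examples with margin exactly one. These are the optimality conditions of (P). Hence $w_p=\hat w$ and $R_p=\|\hat w\|_p$ for every sign pattern. ∎

**Proof of Theorem 3.** Lemma 6 extends to $M>4$ by adding zero kernels.

*(i)* The lower bound is Lemma 6 with $[q,q']\subset I$, $d=\lfloor(n-3)/2\rfloor$ and $h=d+1$.

For the upper bound, the optimality condition of (P) gives real numbers $\alpha_i$ and $\theta_m$, depending on $p$, with $(w_p)_m=\theta_m\sum_i\alpha_i\Phi_m(x_i)$; see [10, Section 2.3]. Each prediction is thus a quadratic polynomial in $k=n+M$ variables. By Warren's theorem [16], $D\ge k$ such polynomials have at most $(8eD/k)^k$ strict sign patterns. This is less than $2^D$ when $D\ge8k$.

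*(ii)* Suppose that $w_p$ realizes a sign pattern with margin $\gamma$. By Hölder's inequality, any vector that $\gamma$-covers $w_p$ has the same strict signs. Hence $2^D\le\mathcal N_M(I,\gamma)$, and Theorem 2 gives the upper bound.

For the lower bound apply Lemma 6 with $d$ large, $q'=Q$, $q=Q-1/d$ and $h=\lceil\sqrt d\,\rceil$. At least $d-\sqrt d$ points are shattered, using $2d+3$ examples, with
$$\log_2(1/\gamma)=2d/Q+O_Q(\sqrt d).$$

*(iii)* Apply Lemma 6 with $h=2$, $q=\max(d,p_0)+1$ and $q'=2q$. Then $\Omega=\beta/(4q)$, and $\rho^{1/q}$ is bounded below by an absolute constant. So $\lceil d/2\rceil$ points are shattered with margin $\gamma_0/\sqrt d$, for an absolute $\gamma_0>0$. Taking
$$d=\min\big\{\lfloor(n-3)/2\rfloor,\ \lfloor\gamma_0^2/\gamma^2\rfloor\big\}$$
proves the lower bound.

For the upper bound, (i) gives $D\le8(n+4)$. With four blocks we also have $R_p\|\Phi(x)\|_{p^*}\ge\frac12\|w_p\|_2\|\Phi(x)\|_2$. Let $\phi_k$ be the feature vectors of the shattered points, scaled to Euclidean length one. Then $\|\sum_k\sigma_k\phi_k\|_2\ge\gamma D/2$ for every sign pattern $\sigma$. The square of the left side averages to $D$, so $D\le4/\gamma^2$. ∎

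## 5 Conclusion

We determined how large the family of block-norm MKL solutions can become when its exponent is tuned. In objective value, order $\ln M/\sqrt\varepsilon$ fixed exponents are necessary and sufficient for the whole range $[1,\infty]$. For the classifiers, the kernel mixture range and its extension behave differently. Over $(1,2]$ the covering number is at most of order $\ln M/\gamma^2$. Beyond $p=2$ its exponent grows as $p/2$. With four kernels and no upper limit on $p$, the path can reach the margin capacity of the full linear class, up to a constant. A positive elastic net term prevents this growth.

These are worst-case results, and they do not imply that the experiments in [10] were affected by the choice of grid. We have not determined the corresponding lower bounds for the squared loss. The covering number also remains open for $p_0=1$ and $Q\le4$ at resolutions below $e^{-M/100}$.

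## References

[1] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.

[2] M.-F. Balcan, A. T. Nguyen and D. Sharma. New bounds for hyperparameter tuning of regression problems across instances. *NeurIPS*, 2023.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

[4] B. O. Björnestål. Local Lipschitz continuity of the metric projection operator. *Banach Center Publ.* 4, 1979.

[5] J. A. Clarkson. Uniformly convex spaces. *Trans. Amer. Math. Soc.* 40, 1936.

[6] B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* 3, 2012.

[7] J. Giesen, S. Laue, J. Mueller and S. Swiercy. Approximating concavely parameterized optimization problems. *NIPS*, 2012.

[8] D. Golovin, A. Gupta, A. Kumar and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. *FSTTCS*, 2008.

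[9] S. Gupta, J. Moondra and M. Singh. Which $L_p$ norm is the fairest? Approximations for fair facility location across all "$p$". *ACM EC*, 2023.

[10] M. Kloft, U. Rückert and P. L. Bartlett. A unifying view of multiple kernel learning. arXiv:1005.0437, 2010.

[11] T. Q. Le, A. T. Nguyen and V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406, 2026.

[12] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

[13] E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019.

[14] A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.

[15] H. R. Varian. Non-parametric tests of consumer behaviour. *Rev. Econ. Stud.* 50, 1983.

[16] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
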